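\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\clip}{\operatorname{clip}}

\title{Weight Vectors Suffice: \\ The Expressive Power of Sprecher Networks at a Fixed Parameter Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sprecher Networks (SNs), proposed by H\"agg, Kohn, Marchetti and Shapiro, replace the weight matrix of a layer by one weight vector and two shared splines. We determine what this restriction costs and what it gains. Every ReLU perceptron or piecewise-linear Kolmogorov--Arnold network of size $W$ and depth $L$ is computed \emph{exactly} on the unit cube by an SN with $O(W)$ parameters and $2L+8$ blocks. All splines in this SN are the fixed ReLU, and only its first block has a residual connection. Conversely, a piecewise-linear SN with $P$ parameters and bounded grids is computed exactly by a sparse ReLU perceptron of size $O(P\log P)$, and the logarithm is necessary.

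Without that one residual connection, SNs saturate. If the first block has width $N$ and $G$ knots, then a generic smooth function of $n\ge2$ variables incurs uniform error at least $c/(NG)$ at every depth, and this resolution is attainable. The best error for $x_1+x_2^2$ is therefore $\Theta(P^{-2})$ without the residual and exponentially small with it. We obtain the optimal approximation exponents on all H\"older classes, and we prove that the residual-free SNs used in the original Poisson benchmark cannot drive its continuum loss to zero at any size.
\end{abstract}

\section{Introduction and historical background}
Kolmogorov \cite{kolmogorov} showed that addition and continuous functions of one variable generate all continuous functions on $[0,1]^n$. Sprecher \cite{sprecher} reduced the inner functions to weighted translates of a single monotone function. Neither result bounds the number of parameters needed to describe the functions involved.

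\vspace{1mm}
\textbf{The Sprecher block.} H\"agg, Kohn, Marchetti and Shapiro \cite{hkms} turned Sprecher's formula into the layer
\begin{equation}\label{eq:block}
[B(\mathbf z)]_q=\Phi(s_q),\qquad s_q=\sum_{i}\lambda_i\,\phi(z_i+\eta q)+q,\qquad q=0,\dots,d_{\mathrm{out}}-1,
\end{equation}
where $\phi$ and $\Phi$ are splines and $\phi$ is nondecreasing. All output channels use the same vector $\lambda$. With width $N$ and $G$ knots, a block has $O(N+G)$ parameters. A layer of a Multi-Layer Perceptron (MLP) has $O(N^2)$, and a layer of a Kolmogorov--Arnold Network (KAN) \cite{kan} has $O(N^2G)$.

\vspace{1mm}
\textbf{From universality to efficiency.} A comparison at equal width leaves open whether an SN can do as much as an MLP with the same number of parameters. This is the question behind the experiments of \cite{hkms}, whose authors ask whether the sharing helps or harms and list approximation bounds for deep SNs as open. Universality with arbitrarily flexible splines, as in their Theorem~1 and Conjectures~1--2, cannot answer it, because it places no bound on $G$. We answer it for piecewise-linear splines, the default choice in \cite{hkms}.

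\vspace{1mm}
\textbf{Modern context.} Wang, Siegel, Liu and Hou \cite{wang} convert MLPs and KANs into one another and transfer Siegel's optimal rates \cite{siegel} to KANs. Both of those architectures have parameters on every edge, as does the Sprecher-type model GS-KAN \cite{gskan}. The closest results for layers without such parameters concern structured matrices. The diagonal-circulant construction of Araujo et al.\ \cite{araujo} spends order $N$ layers on one dense layer of width $N$. The butterfly products of Dao et al.\ \cite{dao} represent an $N\times N$ matrix with $s\ge N$ nonzero entries using $O(s\log N)$ parameters. For Sprecher blocks we obtain constant overhead in both size and depth.

We borrow several ideas. Multiplying by a sparse matrix through permutations and cumulative sums is standard in parallel computing \cite{blelloch}. Sums of shifted ReLUs are evaluated by sorting in \cite{sliced}, and ReLU networks are known to implement sorting networks \cite{siegel,huybrechs}. Folding and counting linear regions follow \cite{montufar}. The Borsuk--Ulam theorem was used against sum-pooling architectures by Wagstaff et al.\ \cite{wagstaff}.

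\subsection{Approximation rates compared with related architectures}
Table~\ref{tab:rates} shows the consequences of our results for approximation. The cyclic residual, an optional feature in \cite{hkms}, decides whether an SN keeps pace with an MLP on smooth targets.

\begin{table}[ht]
\centering\small
\caption{Best uniform error with $P$ parameters and piecewise-linear splines, for $n\ge2$ inputs. The exponents in the middle column are optimal. The first row is known \cite{siegel,wang,yarotsky}; the others are Corollaries~\ref{cor:rates} and~\ref{cor:sat}.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Model & H\"older smoothness $s$ & Target $x_1+x_2^2$\\
\midrule
ReLU MLP, KAN & $P^{-2s/n}$ & $O(e^{-cP})$\\
SN with a residual in the first block & $P^{-2s/n}$ & $O(e^{-cP})$\\
SN without residuals, free grid sizes & $P^{-\min(2s/n,\,2)}$ & $\Theta(P^{-2})$\\
SN without residuals, bounded grid sizes & $P^{-\min(2s/n,\,1)}$ & $\Theta(P^{-1})$\\
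\bottomrule
\end{tabular}
\end{table}

\section{Setting and overview of the results}\label{sec:overview}
Write $X=[0,1]^n$, $\rho(t)=\max(t,0)$ and $\theta(t)=\operatorname{dist}(t,\Z)$. The norm $\|f\|$ is the uniform norm on $X$, and $\omega_f$ is the modulus of continuity for the maximum norm. A spline of degree $r$ with $G$ knots is a continuous function that is a polynomial of degree at most $r$ on each of the intervals cut out by $G$ points. We always count $G\ge2$. Our constructions use uniform knots, while our lower bounds allow arbitrary ones.

\begin{definition}[Sprecher Networks]
A \emph{barebones SN} is a composition of blocks \eqref{eq:block} with widths $n=d_0,d_1,\dots$, the last equal to the output dimension $m$, followed by the head $\mathbf y\mapsto a\mathbf y+b$ with scalars $a,b$. In an SN \emph{with input residual}, the first block has width greater than $n$ and outputs
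$$\Phi(s_q)+w_q\,x_{1+(q\bmod n)}.$$
This is the cyclic residual of \cite{hkms}. If the splines of block $\ell$ have $G_\ell$ knots, the \emph{size} of the SN is
$$P=\sum_\ell(d_{\ell-1}+d_\ell+G_\ell).$$
A \emph{ReLU SN} has $\phi=\Phi=\rho$ in every block.
\end{definition}

For $m=1$ this is also the summed-output form of \cite{hkms}, with last width one. Theorem~\ref{thm:gain}(a) and our lower bounds for SNs are unchanged if a wider last block is summed.

\begin{definition}[Piecewise-linear networks]
A \emph{PL network} of depth $L$ has nodes in layers $0,\dots,L$, with the inputs in layer $0$ and the outputs in layer $L$. Edges join consecutive layers, and parallel edges are allowed. A node $v$ outside layer $0$ computes
$$z_v=b_v+\sum_{e:\,u\to v}w_e\,\sigma_e(z_u),\qquad \sigma_e(t)=t\ \text{ or }\ \sigma_e(t)=\rho(t-c_e).$$
Its \emph{size} $W$ is the number of nodes plus the number of edges.
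\end{definition}

Dense and sparse ReLU MLPs and piecewise-linear KANs are PL networks of the same depth, with size proportional to their number of nodes and parameters. Conversely, a PL network can be rewritten as a sparse ReLU MLP of size $O(W)$.

\begin{theorem}[Exact simulation with weight vectors]\label{thm:sim}
Every PL network $F:\R^n\to\R^m$ of size $W$ and depth $L$ coincides on $X$ with a ReLU SN with input residual that has $2L+8$ blocks and size at most $CW$. The constant $C$ is absolute.
\end{theorem}

\begin{theorem}[The largest possible gain]\label{thm:gain}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every SN of size $P$, barebones or with input residual, whose splines are piecewise linear with at most $G$ knots, coincides with a PL network of size at most $CGP\log P$. The constant $C$ is absolute.
\item The function $f_n(\x)=\sum_{i=1}^n\theta(nx_i)$ is computed on $X$ by a barebones ReLU SN with $10$ blocks and size $O(n)$. Every PL network $F$ of size $W$ and depth $L$ with $\|F-f_n\|<1/4$ satisfies
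$$W\ge n\log_2 n\qquad\text{and}\qquad W\ge n^{1+1/L}/e.$$
\end{enumerate}
\end{theorem}

Say that $f:X\to\R$ has \emph{diagonal rank at least $k$} if it is $C^1$ near $k$ interior points $(t_j,\dots,t_j)$ at which its gradients are linearly independent. A generic smooth function has diagonal rank $n$.

\begin{theorem}[The resolution of a barebones SN]\label{thm:res}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $f\in C(X)$ have diagonal rank greater than $\lceil r/2\rceil$. There is $c_f>0$ with the following property. If the first block of a barebones SN $g$ has width $N$ and an inner spline of degree $r$ with $G$ knots, then
$$\|f-g\|\ge \frac{c_f}{NG}.$$
\item Let $f\in C(X,\R^m)$, let $F$ be a PL network of size $W$ and depth $L$, and let $2\le G\le N$. There is a barebones SN $g$ of size at most $C_n(W+N)$, with at most $2L+C$ blocks, such that
$$\|f-g\|\le\|f-F\|+\omega_f\Bigl(\frac1{NG}\Bigr).$$
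Its first block has width at most $C_nN$ and a piecewise-linear inner spline with at most $G$ knots, equal to $\rho$ when $G=2$. All its other splines are $\rho$. Here $C$ is absolute and $C_n$ depends only on $n$.
\end{enumerate}
\end{theorem}

Three observations drive the proofs:
\begin{itemize}
\item With $\phi=\rho$ and $\eta<0$, output $q$ sums the channels whose \emph{values} exceed $|\eta|q$. A constant added to a channel therefore acts as an address, and the addresses can encode any wiring.
\item The term $+q$ turns unused channels into the constants $q$. Weights on these constants set the addresses for the following block.
\item The raw inputs have no addresses. When their values are nearly equal, the first block cannot tell them apart.
\end{itemize}

\section{Core construction: routing with weight vectors}\label{sec:core}
Throughout this section the first block is fixed, and all later blocks have $\phi=\Phi=\rho$ and no residual. Channels are functions of $\x\in X$.

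\subsection{Ruler channels and free biases}
Formula \eqref{eq:block} makes sense for every $q\ge0$, so we may postpone choosing the width of a block until the next block is appended. A block has \emph{extent} $E$ if channel $q$ is the constant $q$ for every $q\ge E$. We call these its \emph{ruler channels}.

\begin{definition}[Available maps]
A continuous map $\mathbf z:X\to\R^k$ is \emph{available} in block $\ell$ with extent $E$ if, for some fixed widths $d_1,\dots,d_{\ell-1}$, the following holds. For every $\gamma\in\R$ and $\mathbf b\in\R^k$, the parameters of blocks $2,\dots,\ell$ can be chosen so that block $\ell$ has extent $E$ and $k$ of its channels with index below $E$ are $\rho(\gamma z_j+b_j)$. The map is available \emph{in duplicate} if $(\mathbf z,\mathbf z)$ is available.
\end{definition}

Availability is preserved by adding constants to the coordinates and by multiplying them all by one scalar.

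\begin{lemma}[Free biases]\label{lem:scan}
Let block $\ell$ have extent $E\ge1$, let $M\ge1$, and put $D=\lceil E/M\rceil$. Suppose that $k$ channels with index below $E$ equal $D(M+u_j)$, where $u_j\le M$ on $X$. Then for every $\mu\in\R^k$ the map
\begin{equation}\label{eq:scan}
y_q=\sum_j\mu_j\,\rho(u_j-q),\qquad q=0,\dots,M-1,
\end{equation}
is available in block $\ell+1$ with extent $2M$, and $d_\ell\le2(E+M)$. In particular, this holds whenever $\mathbf u$ is available in block $\ell$ with extent $E$ and $|u_j|\le M$.
\end{lemma}

\begin{proof}
Take $d_\ell=2DM+1\le 2(E+M)$, and set $\eta=-D$ in block $\ell+1$. Give weight $\gamma\mu_j/D$ to the channel $D(M+u_j)$. For $p=1,\dots,M$, give weight $\nu_p/D$ to the channel with index $D(M+p)$, which is a ruler channel because $DM\ge E$. All other weights are zero. For $q\ge0$ the pre-activations are
$$s_{M+q}=\gamma\sum_j\mu_j\,\rho(u_j-q)+\sum_{p=1}^M\nu_p\,\rho(p-q)+M+q.$$
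Both sums vanish for $q\ge M$, so the new block has extent $2M$. The matrix $(\rho(p-q))_{0\le q<M,\,1\le p\le M}$ is triangular with unit diagonal. Hence $\nu$ can be chosen so that $s_{M+q}=\gamma y_q+b_q$ for all $0\le q<M$. For the last assertion, availability supplies the channels $\rho(Du_j+DM)=D(M+u_j)$.
\end{proof}

The ruler is thus used to create arbitrary biases and is regenerated by the same block. This is why the overhead does not grow with depth.

\subsection{One layer in two blocks}

\begin{lemma}[Copy and collect]\label{lem:layer}
Suppose the values of one layer of a PL network are available in duplicate. If the next layer has $k'$ nodes and $e'\ge1$ incoming edges, then its values are available in duplicate after two applications of Lemma~\ref{lem:scan}, with $M=4e'$ and $M=2k'$.
\end{lemma}

\begin{proof}
Multiply the values, biases and thresholds by a common small positive number. By homogeneity of $\rho$, we may assume that $|z_u|\le\frac14$ and $|z_u-c_e|\le\frac14$ on $X$. For $|t|\le\frac14$ and integers $a\le a'$ and $q$, we have
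\begin{align}
\rho\bigl(a'+\tfrac12+t-q\bigr)-\rho\bigl(a-\tfrac12+t-q\bigr)&=t\,\mathbf 1[a\le q\le a']+\mathrm{const},\label{eq:copy}\\
\rho(a+t-q)-\rho\bigl(a-\tfrac12+t-q\bigr)&=\rho(t)\,\mathbf 1[q=a]+\mathrm{const},\label{eq:relu}
\end{align}
where the constants do not depend on $t$. Indeed, for $q<a$ both arguments are positive and $t$ cancels. For $q\ge a$ the second term vanishes, and the first is as stated.

\emph{Copy.} Partition $\{0,\dots,4e'-1\}$ into intervals, giving each node $u$ four positions per outgoing edge. If $u$ has the nonempty interval $[a,a']$, add the constants $a'+\frac12$ and $a-\frac12$ to its two copies, and give them weights $1$ and $-1$ in \eqref{eq:scan}. By \eqref{eq:copy}, each position in the interval receives $z_u$ plus a constant. So four copies of $z_u$ per outgoing edge become available.

\emph{Collect.} Give each node $v$ of the next layer two positions in $\{0,\dots,2k'-1\}$. For each such position $a$ and each edge $e:u\to v$, take two of the four copies belonging to $e$ and give them weights $w_e$ and $-w_e$. For a linear edge, add constants as in \eqref{eq:copy} with $a'=a$ and $t=z_u$. For a ReLU edge, add them as in \eqref{eq:relu} with $t=z_u-c_e$. Position $a$ receives $\sum_e w_e\sigma_e(z_u)$ plus a constant, which is $z_v$ plus a constant.

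In both steps the arguments $u_j$ of \eqref{eq:scan} lie in $[-1,M]$, so Lemma~\ref{lem:scan} applies.
\end{proof}

\subsection{Layer composition and the output block}

\begin{prop}[Simulation after the first block]\label{prop:engine}
Suppose the first block has extent $k$ and its channels $j=0,\dots,k-1$ equal $j+z_j(\x)$, with $z_j$ continuous and $0\le z_j\le1$ on $X$. Let $F:\R^k\to\R^m$ be a PL network of size $W$ and depth $L$. Then $F\circ\mathbf z$ is computed on $X$ by taking $d_1=k+2$ and appending $2L+7$ ReLU blocks and the head. The widths $d_1,d_2,\dots$ sum to $O(W)$.
\end{prop}

\begin{proof}
\emph{Starting.} In block $2$ take $\eta=-1$ and give weight $k^{-2}$ to the channels $j<k$. Their contribution to $s_q$ is
$$\zeta_q=k^{-2}\sum_{j=q}^{k-1}(j-q+z_j)\in[0,1],$$
which vanishes for $q\ge k$. The ruler channels $k$ and $k+1$ contribute a combination of $\rho(k-q)$ and $\rho(k+1-q)$. Such a combination vanishes for $q>k$ and can be any affine function on $q\le k$; choose $2k+1+q$. Block $2$ then has extent $k+1$, and its channel $j<k$ is $2k+u_j$ with
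$$u_j=2j+1+\zeta_j\in[2j+1,2j+2].$$

Apply Lemma~\ref{lem:scan} with $M=2k$, $D=1$ and all $\mu_j=1$. Both $y_{2i}$ and $y_{2i+1}$ equal $\sum_{j\ge i}\zeta_j$ plus a constant. Hence the double sums $Y_i=\sum_{j\ge i}\sum_{j'\ge j}z_{j'}$ are available in duplicate in block $3$.

\emph{Simulating.} Prepend to $F$ the layer $z_i=Y_i-2Y_{i+1}+Y_{i+2}$, where $Y_k=Y_{k+1}=0$. Write the outputs of $F$ as $F_0,\dots,F_{m-1}$, and put $F_m=0$. Append a layer consisting of the differences $\Delta_j=F_j-F_{j+1}$ and of $m+1$ nodes equal to zero. The enlarged network has depth $L+2$ and size $O(W)$. Apply Lemma~\ref{lem:layer} to each layer, inserting an edge of weight zero if a layer has none. This takes $2L+4$ blocks.

\emph{Reading out.} Choose $\varepsilon>0$ with $|\varepsilon\Delta_j|\le\frac14$ on $X$. By availability, the last block so far can be made to contain the channels
$$j+\tfrac12+\varepsilon\Delta_j\quad\text{and}\quad j+\tfrac12\quad(0\le j<m),\qquad\text{and the constant }m.$$
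Let its width be its extent. Append a block of width $m$ with $\eta=-1$ that gives these three kinds of channel the weights $1$, $-1$ and $1$. Its pre-activations are
$$s_q=\varepsilon\sum_{j\ge q}\Delta_j+(m-q)+q=\varepsilon F_q+m>0,$$
and the head recovers $F_q$.

The values of $M$ used above sum to $O(W)$. Each extent after block $2$ is twice such a value, so the bound $d_\ell\le2(E+M)$ gives total width $O(W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
In the first block take $\lambda=0$, with residual weights $w_q=1$ for $q<n$ and $w_q=0$ otherwise. Channel $j<n$ is $j+x_{j+1}$, and the extent is $n$. Apply Proposition~\ref{prop:engine}. The size is $O(W)$ because $n,L\le W$.
\end{proof}

\begin{remark}[The splines and the weights]
The ReLU is a case of the PReLU used in the scalability benchmark of \cite{hkms}. On a bounded set it is also a multiple of a two-knot ramp with values in $[0,1]$. Every channel that we use has nonnegative pre-activation, so $\Phi$ could equally be the identity. No weights are packed into the digits of a real number. All parameters are polynomially bounded in $W$ and in a common bound for the parameters and node values of $F$.
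\end{remark}

\begin{remark}[KANs of higher degree]
Let $\psi(t)=4^{r-1}t^r$ on $[0,\frac14]$ and $\psi=\rho$ elsewhere. Use the two-knot inner spline $D\psi(t/D)$ in the collecting blocks that simulate the layers of $F$. Lemma~\ref{lem:scan} and \eqref{eq:copy} remain valid with $\psi$ for $\rho$, and \eqref{eq:relu} now produces $4^{r-1}\rho(t)^r$. On a bounded interval, a $C^{r-1}$ spline of degree $r$ with $G$ knots is a combination of $G+r+1$ translates of $\rho^r$. So KANs whose edges are B-spline expansions of any fixed degree are also simulated exactly with constant overhead.
\end{remark}

\section{Parameter counting: how much can be gained}\label{sec:gain}
Writing out a block edge by edge takes $d_{\mathrm{in}}d_{\mathrm{out}}$ ReLUs per knot. To do better we sort the channels together with their weights. The difficulty is that exchanging two weights at a tie is discontinuous, whereas a PL network is continuous.

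We use the theorem of Ajtai, Koml\'os and Szemer\'edi \cite{aks} that $R$ numbers can be sorted by a fixed comparator network of depth $O(\log R)$. We also use two elementary facts. First, for $g\ge0$, the function $\clip(y,g)=\max(-g,\min(g,y))$ has constant cost. Second, $\theta$ is computed on $[-2^B,2^B]$ by $O(B)$ layers of constant size: apply $t\mapsto|t|$, then $t\mapsto|t-2^b|$ for $b=B-1,\dots,0$, and finally $t\mapsto\frac12-|t-\frac12|$.

\begin{lemma}[Exact fast evaluation]\label{lem:fast}
For fixed $\lambda\in\R^N$, the map $\mathbf u\mapsto\bigl(\sum_i\lambda_i\rho(u_i-q)\bigr)_{0\le q<M}$ is computed by a PL network with $O(\log(N+M))$ layers, each of size $O(N+M)$.
\end{lemma}

\begin{proof}
For $0\le q<M$ we have $\rho(u-q)=\rho(\bar u-q)+\rho(u-M)$, where $\bar u=\min(\rho(u),M)$. We may therefore assume $u_i\in[0,M]$. Linear interpolation between integers gives
$$\sum_i\lambda_i\rho(u_i-q)=\sum_{k=0}^M m_k\,\rho(k-q),\qquad m_k=\sum_i\lambda_i\,\rho(1-|u_i-k|).$$
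Given the numbers $m_k$, two rounds of suffix sums finish the computation, and recursive doubling performs these within the stated budget. It remains to compute the $m_k$.

\emph{Step 1: tokens.} For each $i$ and each $j\in\{0,1,2,3\}$, form a token consisting of a \emph{mass} and a \emph{key}. The mass is $\lambda_i\rho\bigl(1-4\theta((u_i-j)/4)\bigr)$. The key is a continuous function of $u_i$ that equals $k$ whenever $k\in j+4\Z$ and $|u_i-k|<1$.

To compute the key, start from $t=u_i-j+4$ and take the least $B$ with $2^{B+1}>M+5$. For $b=B,\dots,2$, let $\beta_b$ be the ramp in the current $t$ that is $0$ for $t\le2^b-3$ and $1$ for $t\ge2^b-1$, and replace $t$ by $t-2^b\beta_b$. If the initial $t$ is within $1$ of a multiple of $4$, the $\beta_b$ are the binary digits of that multiple. The key is $j-4+\sum_b2^b\beta_b$, truncated to $[0,M]$.

Every token of nonzero mass now has an integer key, and the total mass with key $k$ is $m_k$. Add tokens of mass zero with keys $0,1,\dots,M$, and repeat one of them until the number of tokens is a power of two $R=O(N+M)$.

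\emph{Step 2: sorting.} Take the sorting network of \cite{aks}, say with $J$ comparators, and put $\delta=1/(8J)$. At a comparator with keys $(\kappa,\kappa')$ and masses $(y,y')$, output the keys $(\min(\kappa,\kappa'),\max(\kappa,\kappa'))$ and the masses
$$(y+t,\ y'-t),\qquad t=\clip\bigl(y'-y,\ 2\|\lambda\|_\infty\,\rho(\kappa-\kappa')/\delta\bigr).$$
The new masses lie between the old ones and have the same sum. In particular, all masses stay bounded by $\|\lambda\|_\infty$. If $\kappa\le\kappa'$, nothing changes. If $\kappa\ge\kappa'+\delta$, the tokens are exchanged exactly. In the remaining case, mass moves only between two keys at distance less than $\delta$, and two zero masses stay zero.

By induction, after $p$ comparators each token of nonzero mass has its key within $p\delta\le\frac18$ of an integer, which we call its \emph{label}, and the total mass with label $k$ is still $m_k$. At the end the keys are sorted. Because of the added tokens, consecutive keys differ by at most $1$.

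\emph{Step 3: merging.} For each dyadic interval $I$ of positions, let $\kappa_I$ be its first key and put $Q=4|I|$. All labels in $I$ lie within $Q/4$ of $\kappa_I$, so distinct labels in $I$ are distinct modulo $Q$. We compute, from the bottom up, the array $H_I$ whose entry $a\in\Z/Q\Z$ is the total mass in $I$ with label congruent to $a$. Below, $\Lambda$ is a sufficiently large constant.

For a single token $(\kappa,y)$ with $y\neq0$, the number $\theta((\kappa-a)/4)$ is at most $\frac1{32}$ if the label is congruent to $a$ modulo $4$, and at least $\frac7{32}$ otherwise. Hence, also when $y=0$,
$$H_I[a]=\clip\bigl(y,\ \Lambda\rho(\tfrac18-\theta((\kappa-a)/4))\bigr).$$

To pass from modulus $Q$ to modulus $2Q$, use the sixteen numbers $\theta_{I,j}=\theta(\kappa_I/(2Q)-j/16)$, $0\le j<16$. For $a\in\Z/2Q\Z$, fix $j$ with $\theta(a/(2Q)-j/16)\le\frac1{32}$. Suppose $I$ contains a label $k\equiv a\pmod Q$. Then $\theta_{I,j}\le\frac5{32}$ if $k\equiv a\pmod{2Q}$, and $\theta_{I,j}\ge\frac{11}{32}$ otherwise. The entry $a$ modulo $2Q$ is therefore
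$$\clip\bigl(H_I[a\bmod Q],\ \Lambda\rho(\tfrac14-\theta_{I,j})\bigr).$$
If there is no such label, this expression is correctly zero. Adding the resulting arrays of two siblings gives the array of their parent. At the root the modulus is $4R>M$, so the array lists the $m_k$.

Each of the $\log_2R+1$ levels takes $O(1)$ layers of size $O(R)$. The $O(R)$ values of $\theta$ are computed in parallel after Step~2, in $O(\log R)$ layers, and are carried along.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
(a) Write $\phi(t)=a+bt+\sum_{k=1}^Gc_k\rho(t-t_k)$. If $\eta\ne0$, rescale by $|\eta|$ and, when $\eta>0$, reverse the order of the outputs. Each knot then contributes one instance of Lemma~\ref{lem:fast}, and we run these instances in parallel. If $\eta=0$, there is only one sum to compute. The affine part, the outer spline and the residual fit in the same budget. A block thus costs $O(Gd\log d)$ with $d=d_{\mathrm{in}}+d_{\mathrm{out}}$. Summing over the blocks proves (a).

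(b) In the first block take $\lambda_i=1/n$ and $\eta=-1/(2n)$. Proposition~\ref{prop:engine} applies with $k=2n$ and $z_j=\frac1n\sum_i\rho(x_i-\frac j{2n})$. Since
$$f_n=n^2z_0+2n^2\sum_{j=1}^{2n-1}(-1)^jz_j,$$
a PL network of depth one and size $O(n)$ completes the construction.

For the lower bound, record for each ReLU edge of $F$ whether its argument is positive. The set of inputs with a given record is convex, and $F$ is affine on it. The function $f_n$ vanishes on the grid $\{0,\frac1n,\dots,1\}^n$ and is at least $\frac12$ somewhere on the segment between any two grid points. If two grid points had the same record, then $|F|<\frac14$ along that segment, contradicting $\|F-f_n\|<\frac14$.

There are therefore at least $n^n$ records. There are at most $2^W$, which gives the first inequality. Given the record of the earlier layers, the arguments in the next layer are at most $W$ affine functions on $\R^n$. They produce at most $\sum_{j\le n}\binom Wj\le(eW/n)^n$ records. Hence $n^n\le(eW/n)^{nL}$, which gives the second.
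\end{proof}

\section{The diagonal bottleneck}\label{sec:diagonal}

\subsection{What the first block loses}

\begin{proof}[Proof of Theorem~\ref{thm:res}(a)]
Let $V$ be the span of $k>\lceil r/2\rceil$ independent gradients $\nabla f(t_j\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. By compactness of the unit sphere of $V$ and continuity of the gradient, there are $a,\delta_0>0$, depending only on $f$, with the following property. For every unit vector $v\in V$ there is a $j$ such that $|v\cdot\nabla f|\ge a$ throughout $J_j^n\subset X$, where $J_j=[t_j-\delta_0,t_j+\delta_0]$.

Let $\lambda,\eta,\phi$ belong to the first block. The map
$$v\mapsto\Bigl(\sum_i\lambda_iv_i^p\Bigr)_{p\le r,\ p\text{ odd}}$$
is continuous and odd, from a sphere of dimension $k-1\ge\lceil r/2\rceil$ to $\R^{\lceil r/2\rceil}$. By the Borsuk--Ulam theorem it has a zero $v$. For this $v$,
\begin{equation}\label{eq:moments}
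\sum_i\lambda_i\pi(v_i)=\sum_i\lambda_i\pi(-v_i)\qquad\text{for every polynomial $\pi$ of degree at most $r$.}
\end{equation}

Choose $j$ as above. The $N$ functions $t\mapsto\phi(t+\eta q)$ have at most $NG$ knots in total. So $J_j$ contains an open interval of length $\delta_0/(NG)$ on which all of them are polynomials. Let $t$ be its midpoint and put $\delta=\delta_0/(3NG)$. By \eqref{eq:moments}, the two points $t\mathbf 1\pm\delta v$ have the same pre-activations in the first block, so $g$ takes the same value at both. The values of $f$ differ by at least $2a\delta$. Hence $\|f-g\|\ge a\delta$.
\end{proof}

\begin{remark}[Scope of the obstruction]
The proof uses only that $g$ is a function of the first pre-activations. Lateral mixing, residuals in later blocks, and even arbitrary later layers do not help. The bound applies to $x_1+x_2^2$ for piecewise-linear splines and to $x_1+x_2^2+x_3^3$ for cubic splines. It also applies to $x_1+\rho(x_2-\frac12)$ with $r=1$, so the residual in Theorem~\ref{thm:sim} cannot be omitted. There is no conflict with the rate $G^{-2}$ in \cite[Corollary~1]{hkms}: its barebones targets are themselves smooth SNs, whose gradients on the diagonal are all parallel to $\lambda$.
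\end{remark}

\subsection{Attaining the resolution}
The lower bound allows resolution $1/(NG)$ from a block of size $O(N+G)$. To attain it, we must also decode the input with only $O(N)$ further parameters. We use the shifts and the knots as the two scales of a vernier.

\begin{lemma}[Vernier decoding]\label{lem:vernier}
Let $K\ge1$ be odd and let $M\ge8nK$ be a power of two. There are a barebones first block as in Proposition~\ref{prop:engine}, with extent $4M$ and a piecewise-linear inner spline with $8K+1$ uniform knots, and a PL network $A$ such that
$$A(\mathbf z(\x))\in X\qquad\text{and}\qquad\|A(\mathbf z(\x))-\x\|_\infty\le\frac{2n}{KM}\qquad(\x\in X).$$
The network $A$ has size at most $C_nM$ and depth bounded by an absolute constant. With inner spline $\rho$, the same holds with error $n/M$.
\end{lemma}

\begin{proof}
Define
$$\phi(t)=\begin{cases}0,&t\le-3,\\[1mm] \dfrac{t+3}{2}+\dfrac{\theta(Kt)}{2K},&-3\le t\le-1,\\[2mm] 1+\rho(t),&t\ge-1.\end{cases}$$
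This is a continuous spline with slopes $0$ and $1$, on the grid of step $1/(2K)$ in $[-3,1]$. Take $\Phi=\rho$, $\eta=-1/M$ and $\lambda_i=\varepsilon2^{i-1}$, where $\varepsilon=2^{-n-1}$. Channel $q$ is $q+z_q$ with
$$z_q=\varepsilon\sum_i2^{i-1}\phi(x_i-q/M)\in[0,1],$$
and $z_q=0$ for $q\ge4M$.

Let $\beta_i:[0,2^n-1]\to[0,1]$ interpolate linearly the binary digit of weight $2^{i-1}$ of the integers. Then $\beta_i(\sum_{i'}2^{i'-1}a_{i'})=a_i$ whenever all $a_{i'}\in\{0,1\}$. For other $a_{i'}\in[0,1]$ the error is at most $1$.

\emph{The coarse scale.} For $0\le q<M$,
$$U_q:=\frac M\varepsilon(z_q-z_{q+1})=\sum_i2^{i-1}a_{iq},\qquad a_{iq}=\min\bigl(1,\rho(Mx_i-q)\bigr).$$
For each $i$ we have $\sum_qa_{iq}=Mx_i$, and $a_{iq}\in\{0,1\}$ for all but at most one $q$. So $\beta_i(U_q)=a_{iq}$ for all but at most $n$ values of $q$, and
$$\tilde x_i=\frac1M\sum_{q=0}^{M-1}\beta_i(U_q)\in[0,1]\qquad\text{satisfies}\qquad|\tilde x_i-x_i|\le\frac nM.$$
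This step works unchanged for $\phi=\rho$, which proves the last assertion.

\emph{The fine scale.} Put $t_i=Kx_i$. For $2M\le q<3M$ we have $x_i-q/M\in[-3,-1]$. Since $K$ and $M$ are coprime, for each integer $j$ there is a $q(j)$ in this range with $Kq(j)\equiv j\pmod M$. In $z_{q(j)}-z_{q(j+1)}$ the terms linear in $\x$ cancel. Therefore
$$U'_j=\sum_i2^{i-1}a'_{ij},\qquad a'_{ij}=\frac12+\frac M2\Bigl[\theta\Bigl(t_i-\frac jM\Bigr)-\theta\Bigl(t_i-\frac{j+1}M\Bigr)\Bigr]\in[0,1],$$
is an affine function of that difference. The function $\theta$ has slopes $\pm1$ and two kinks per period. So for each $i$ we have $a'_{ij}\in\{0,1\}$ for all but at most two $j\in\{0,\dots,M-1\}$.

Telescoping, with $\theta(t-\frac12)=\frac12-\theta(t)$, gives
$$\frac1M\sum_{0\le j<M/2}a'_{ij}=\theta(t_i),\qquad\frac1M\sum_{M/4\le j<3M/4}a'_{ij}=\theta(t_i-\tfrac14).$$
Write $\mathbf p(t)=(\theta(t),\theta(t-\frac14))$. Replacing $a'_{ij}$ by $\beta_i(U'_j)$ in the two sums yields a vector $\hat{\mathbf p}_i$ with $\|\hat{\mathbf p}_i-\mathbf p(t_i)\|_\infty\le2n/M$.

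\emph{Combining the scales.} On an interval of length at most $\frac14$, at least one coordinate of $\mathbf p$ is affine with slope $\pm1$. Both coordinates are $1$-Lipschitz, so
$$\|\mathbf p(t)-\mathbf p(b)\|_\infty=t-b\qquad\text{whenever }0\le t-b\le\tfrac14.$$
Since $M\ge8nK$, the number $b_i=K\tilde x_i-\frac18$ satisfies $0\le t_i-b_i\le\frac14$. Hence
$$\hat x_i=\frac1K\bigl(b_i+\|\hat{\mathbf p}_i-\mathbf p(b_i)\|_\infty\bigr)\qquad\text{satisfies}\qquad|\hat x_i-x_i|\le\frac{2n}{KM}.$$
Let $A$ output the $\hat x_i$ truncated to $[0,1]$. Each of the $O(nM)$ evaluations of a $\beta_i$ takes $O(2^n)$ parallel edges, and each $\mathbf p(b_i)$ takes $O(K)$. This gives the stated size and depth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}(b)]
Choose a power of two $M\in[64nN,128nN]$. If $G\le8$, use Lemma~\ref{lem:vernier} with inner spline $\rho$; the error is $n/M\le1/(NG)$. Otherwise let $K$ be the largest odd integer with $8K+1\le G$. Then $G\le25K$ and $M\ge8nK$, and the error is $2n/(KM)\le1/(32KN)\le1/(NG)$.

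Apply Proposition~\ref{prop:engine} to $F\circ A$. The resulting SN computes $g(\x)=F(\hat\x)$, where $\hat\x=A(\mathbf z(\x))\in X$. The triangle inequality through $f(\hat\x)$ gives the claim.
\end{proof}

\section{Consequences and case studies}\label{sec:consequences}

\subsection{Approximation rates}
In this subsection $n\ge2$ and all splines are piecewise linear. Let $\mathcal F_s$ be the unit ball of the H\"older--Sobolev space $W^{s,\infty}(X)$, $s>0$. We use Siegel's theorem \cite[Theorem~1]{siegel}: each $f\in\mathcal F_s$ is uniformly within $C_{n,s}L^{-2s/n}$ of a ReLU MLP of width $25n+31$ and depth $L$.

\begin{corollary}[Optimal exponents]\label{cor:rates}
There are $c,C>0$ such that, for all sufficiently large $P$,
$$c\,P^{-\gamma}(\log P)^{-s/n}\le\sup_{f\in\mathcal F_s}\ \inf_{\operatorname{size}(g)\le P}\|f-g\|\le C\,P^{-\gamma},$$
where
\begin{enumerate}[label=\textup{(\roman*)},nosep]
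\item $\gamma=2s/n$ for SNs with input residual, with either ReLU or learned splines;
\item $\gamma=\min(2s/n,2)$ for barebones SNs;
\item $\gamma=\min(2s/n,1)$ for barebones SNs with a fixed bound on the number of knots per spline.
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds, take Siegel's network with size proportional to $P$. In case (i) apply Theorem~\ref{thm:sim}. Otherwise apply Theorem~\ref{thm:res}(b) with $N$ proportional to $P$, and with $G=N$ in case (ii) and $G=2$ in case (iii). The bounds follow from $\omega_f(\delta)\le C\delta^{\min(s,1)}$ and $2s/n\le s$.

Theorem~\ref{thm:res}(a), applied to a multiple of $x_1+x_2^2$, gives the lower bounds $cP^{-2}$ in case (ii) and $cP^{-1}$ in case (iii). It remains to prove the lower bound $c(P^2\log P)^{-s/n}$ in all three cases. We follow the sign-counting method of \cite{bhlm,yarotsky}.

There are $2^{O(P)}$ architectures of size at most $P$. Fix one, and write each spline as $a+bt+\sum_kc_k\rho(t-t_k)$. It has $p=O(P)$ real parameters and $O(P)$ successive stages, each evaluating at most $P^3$ ReLUs. Fix $Q$ inputs. Once the signs in earlier stages are given, the ReLU arguments in the next stage are polynomials of degree $O(P)$ in the parameters, and so are the final outputs.

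By Warren's bound \cite{warren}, $T$ polynomials of degree at most $D$ in $p$ variables have at most $(CTD)^p$ sign patterns. Multiplying over the stages and summing over architectures, the outputs have at most $\exp(CP^2\log(QP))$ sign patterns on the $Q$ inputs. This is less than $2^Q$ when $Q$ is a sufficiently large multiple of $P^2\log P$.

Take the inputs on a regular grid and choose a sign pattern that does not occur. A sum of disjoint smooth bumps of height $cQ^{-s/n}$ with these signs lies in $\mathcal F_s$. Its distance from every SN of size at most $P$ is at least $cQ^{-s/n}$.
\end{proof}

\begin{corollary}[Saturation]\label{cor:sat}
Let $f\in W^{n,\infty}(X)$ have diagonal rank at least $2$. Its distance from the barebones SNs of size at most $P$ is $\Theta(P^{-2})$. With a fixed bound on the number of knots, it is $\Theta(P^{-1})$. ReLU SNs with input residual approximate $x_1+x_2^2$ with error $O(e^{-cP})$.
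\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:res}(a) with the upper bounds of Corollary~\ref{cor:rates} for $s=n$. The last claim follows from Theorem~\ref{thm:sim} and Yarotsky's construction \cite{yarotsky}, which approximates $t^2$ on $[0,1]$ within $4^{-L}$ using $O(L)$ layers of constant size.
\end{proof}

\begin{remark}[Width alone is enough; depth alone is not]
Shallow ReLU MLPs are dense in $C(X,\R^m)$. By Theorem~\ref{thm:res}(b) with $G=2$, so are barebones ReLU SNs whose number of blocks is bounded by an absolute constant. Universality thus requires no learned spline. In contrast, barebones SNs whose first block has bounded width and grid size are not dense, whatever their depth.
\end{remark}

\subsection{The Poisson benchmark}
The physics-informed experiment in \cite{hkms} trains barebones SNs on $\Omega=(-1,1)^2$, rescaling both coordinates by the same affine map. The exact solution is $u(x,y)=\sin(\pi x)\sin(\pi y^2)$. Up to positive weights, the training objective is a discretization of
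$$\mathcal L(g)=\|\Delta g-\Delta u\|_{L^2(\Omega)}^2+\|g-u\|_{L^2(\partial\Omega)}^2.$$

\begin{prop}[A positive loss floor]\label{prop:pinn}
Let $u\in C^2(\overline\Omega)$ have linearly independent gradients at two points of the diagonal $\{x=y\}\cap\Omega$. There is $c>0$ such that $\mathcal L(g)\ge c$ for every barebones SN $g\in H^2(\Omega)$, of any depth, widths, grid sizes and spline degrees. This applies to the solution above.
\end{prop}

\begin{proof}
Given $g$, let $v$ be a unit vector orthogonal to the weight vector $\lambda$ of its first block. Let $\phi_q$ denote the shifted inner splines, with the input rescaling included. Near a point $(t,t)$ for which $t$ is not a knot of any $\phi_q$,
$$|\partial_vs_q|=|\lambda_1v_1|\,|\phi_q'(x)-\phi_q'(y)|=O(|x-y|).$$
Since $g$ is a locally Lipschitz function of the $s_q$, also $|\partial_vg|=O(|x-y|)$ almost everywhere near that point. Only finitely many $t$ are excluded. Hence the trace of $\partial_vg\in H^1(\Omega)$ on the diagonal is zero.

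Now let $w\in H^2(\Omega)$, and solve $\Delta\chi=w$ with $\chi\in H^1_0(\Omega)$. Because $\Omega$ is convex, $\|\chi\|_{H^2}\le C\|w\|_{L^2}$ \cite{grisvard}. Green's identity $\int_\Omega w^2=\int_\Omega\chi\,\Delta w+\int_{\partial\Omega}w\,\partial_\nu\chi$ and the trace theorem give
$$\|w\|_{L^2(\Omega)}\le C\bigl(\|\Delta w\|_{L^2(\Omega)}+\|w\|_{L^2(\partial\Omega)}\bigr).$$

Suppose $\mathcal L(g_k)\to0$. This inequality and the interior estimate for the Laplacian show that $g_k\to u$ in $H^2_{\mathrm{loc}}(\Omega)$. The traces of $\nabla g_k$ therefore converge to $\nabla u$ in $L^2$ on compact segments of the diagonal. Along a subsequence, the unit vectors $v_k$ associated with $g_k$ converge to some $v$. Then $v\cdot\nabla u=0$ on the whole diagonal, contrary to the hypothesis.

For the benchmark solution, $\nabla u(t,t)$ is a nonzero multiple of $(0,1)$ at $t=1/2$ and of $(1,0)$ at $t=1/\sqrt2$.
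\end{proof}

\section{Limitations and future work}
Our results concern representation. They do not show that gradient descent finds the addresses used in Section~\ref{sec:core}. The simulation also trades width for the missing matrices, since a dense layer of width $N$ becomes two blocks of width $O(N^2)$. Theorem~\ref{thm:res}(b) is meant for fixed $n$: its first block uses weights proportional to $2^i$, and the constant $C_n$ in our proof is exponential in $n$.

Three gaps remain. The bounds of Corollary~\ref{cor:rates} differ by a logarithmic factor. Theorem~\ref{thm:gain}(a) is sharp for bounded $G$, but we have not determined the best dependence on $G$. For cubic splines we prove the saturation bound only when $n\ge3$, and we give no matching construction. In addition, Proposition~\ref{prop:pinn} concerns the continuum loss and does not estimate the floor, so we do not claim that it accounts for the residuals reported in \cite{hkms}.

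\section{Conclusion}
With one cyclic residual, an SN with fixed ReLU splines computes everything that a ReLU MLP or piecewise-linear KAN of comparable size and depth computes. Some of its functions cost those models a logarithmic factor more, and none costs more than that. The loss from sharing a weight vector is confined to the first block, where inputs near the diagonal are resolved only to $1/(NG)$. This identifies a concrete design choice: the cyclic residual should be kept in the first block, even when it is omitted everywhere else.

\end{document}
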